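# TWO-SIDED ERROR BOUNDS FOR SMOOTH, PARTIALLY STRONGLY MONOTONE VECTOR QUASI-EQUILIBRIUM PROBLEMS OVER SLOWLY MOVING POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a new gap function for mixed parametric vector quasi-equilibrium problems. Under the hypotheses of Duy, Hien and Tam (2022), its value at a feasible point lies between the true error and their error bound. Our main result concerns smooth criteria, each Lipschitz and strongly monotone only relative to its own seminorm, over polytopes whose right-hand sides move slowly enough. For such problems the gap function is bounded above and below by explicit multiples of the distance to the solution set, at every feasible point. Neither a common solution of the criteria nor a symmetry of the constraints is needed. Among all functions of the data at the given point, the ratio of the two constants and the allowed speed of motion have the best worst-case order in the condition number. For arbitrary seminorms, polytopes are the only convex bodies on which such uniform bounds are possible.

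**Keywords:** *Gap function, partial strong monotonicity, two-sided error bound, vector quasi-equilibrium problem.*

## 1. Introduction and preliminaries

For a variational inequality with operator $T$ and feasible set $Q$, Fukushima (1992) proposed the regularized gap function
$$x\mapsto\max_{y\in Q}\{\langle T(x),x-y\rangle-\theta\|x-y\|^2\},\qquad\theta>0 .$$
If $T$ is strongly monotone, a multiple of its square root bounds the distance to the solution (see Yamashita and Fukushima (1997)). If $T$ is also Lipschitz, the projection residual estimates this distance from both sides (Pang (1987)). Over polyhedra, Luo and Tseng (1992) and Tseng (1995) obtained local bounds for operators that are strongly monotone only along a subspace. Error bounds for vector problems were given, among others, by Charitha and Dutta (2010), Tanabe *et al.* (2020) and Duy *et al.* (2022).

We work in the setting of the last paper. Let $A\subset\mathbb R^n$ be nonempty, closed and convex, let $\Gamma$ be a parameter set, and let $K:A\times\Gamma\to2^A$ have nonempty compact convex values. For $i=1,\dots,m$ put
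$$F_i(\gamma,x,y)=H_i(x,y)+\langle T_i(\gamma,x),\kappa(y,x)\rangle ,$$
where $H_i,T_i,\kappa$ are continuous, $H_i(x,x)=0$ and $\kappa(x,y)=-\kappa(y,x)$. We always assume that $F_i$ is convex in $y$, and we omit $\gamma$ when it is fixed. The feasible set is $P(\gamma)=\{x\in A:x\in K(x,\gamma)\}$. The problem $(\mathrm{MPVQEP})_\gamma$ asks for $x\in P(\gamma)$ such that
$$(F_1(x,y),\dots,F_m(x,y))\notin-\operatorname{int}\mathbb R^m_+\qquad\forall y\in K(x,\gamma).$$
Its solution set is $S(\gamma)$, and $d(x,S(\gamma))$ is the Euclidean distance to it. Two special cases are worth noting.

(a) If $H_i=0$ and $\kappa(y,x)=y-x$, we obtain a weak vector quasi-variational inequality.

(b) If $H_i(x,y)=\phi_i(y)-\phi_i(x)$, $T_i=0$ and $K$ is constant, the solutions are the weak Pareto minimizers of $(\phi_1,\dots,\phi_m)$.

Duy *et al.* (2022) use the gap function
$$\Omega_\theta(\gamma,x)=\max_{y\in K(x,\gamma)}\Big\{\min_i\big(-F_i(x,y)\big)-\theta\|x-y\|^2\Big\}.$$
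They assume that all $H_i$ are strongly monotone with modulus $\alpha$ and all $T_i$ are $\kappa$-strongly monotone with modulus $\mu$. With $\sigma=\alpha+\mu$, this gives
$$F_i(x,y)+F_i(y,x)\le-\sigma\|x-y\|^2\qquad(x,y\in A,\ 1\le i\le m).\tag{1}$$
Their Theorem 2 states that
$$\|x-x_0\|\le\sqrt{\Omega_\theta(\gamma,x)/(\sigma-\theta)}.\tag{2}$$
Here $\theta<\sigma$, $x\in K(x_0,\gamma)$ and $x_0\in K(x,\gamma)$. As in their proof, $x_0\in P(\gamma)$ is a *common solution*: $F_i(x_0,y)\ge0$ for all $i$ and all $y\in K(x_0,\gamma)$.

We replace $\Omega_\theta$ by a function $\Lambda_\theta$, which sharpens (2) on $P(\gamma)$ with no extra hypothesis (Theorem 2). Our main result, Theorem 3, treats smooth criteria over slowly moving polytopes. There $\Lambda_\theta$ is equivalent to the error on all of $P(\gamma)$. The common solution and the conditions linking $x$ to $x_0$ are dropped, and (1) is weakened so that each criterion may be degenerate in its own directions. Example 2 shows that no bound of the form (2) holds in this class. Theorems 4 and 5 limit what any other gap function can achieve.

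We need the following notions and facts.

**Definition 1.** A function $p$ is a *gap function* for $(\mathrm{MPVQEP})_\gamma$ if $p(\gamma,\cdot)$ is nonnegative on $P(\gamma)$ and its zeros there are exactly the points of $S(\gamma)$.

**Definition 2.** Let $V_1,\dots,V_m$ be subspaces of $\mathbb R^n$ with orthogonal projectors $\Pi_i$, and put $\|h\|_i=\|\Pi_ih\|$. Their *chain length* $\ell$ is the greatest length of a sequence $i_1,i_2,\dots$ such that
$$V_{i_k}\not\subset V_{i_1}+\dots+V_{i_{k-1}}\quad\text{for every }k,$$
where the empty sum is $\{0\}$. Thus $\ell\le\min\{m,n\}$, and $\ell=1$ if all $V_i=\mathbb R^n$.

Let $\Delta=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$.

**(F1)** (Fan (1972)) Let $Q$ be nonempty, compact and convex. Let $f:Q\times Q\to\mathbb R$ be continuous, convex in the second variable and zero on the diagonal. Then some $z\in Q$ satisfies $f(z,y)\ge0$ for all $y\in Q$.

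**(F2)** (Fan *et al.* (1957)) If real convex functions $g_1,\dots,g_m$ on a nonempty convex set are nowhere all negative, then $\sum_i\lambda_ig_i\ge0$ on that set for some $\lambda\in\Delta$.

**(F3)** (Knaster *et al.* (1929)) Closed sets $D_1,\dots,D_m\subset\Delta$ have a common point if each $\lambda\in\Delta$ lies in some $D_i$ with $\lambda_i>0$.

**(F4)** (Hoffman (1952)) The distance from a point to the solution set of a consistent finite linear system is at most a constant times the largest constraint violation at that point.

## 2. Gap functions and error bounds for $(\mathrm{MPVQEP})_\gamma$

Fix subspaces $V_1,\dots,V_m$. Fix also a finite, possibly empty, list of inequalities
$$\langle a_j,y\rangle\le b_j(x,\gamma),\qquad j\in J_0,\quad\|a_j\|=1,$$
that hold for all $y\in K(x,\gamma)$. Denote the slacks by $s_j(x)=b_j(x,\gamma)-\langle a_j,x\rangle$.

**Definition 3.** For $\theta>0$ and $x\in P(\gamma)$, let $Y_\theta(\gamma,x)$ be the set of $y\in K(x,\gamma)$ such that
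$$F_i(x,y)+\theta\|y-x\|\,\|y-x\|_i<0\quad\text{for all }i,\tag{3}$$
$$\langle a_j,y-x\rangle\le0\quad\text{whenever }s_j(x)<\|y-x\|.\tag{4}$$
With the convention $\sup\emptyset=0$, we put
$$\Lambda_\theta(\gamma,x)=\sup\{\|y-x\|:y\in Y_\theta(\gamma,x)\}.$$

**Remark 1.** The value $\Lambda_\theta$ is finite because $K(x,\gamma)$ is compact. It measures the longest step that improves every criterion by a margin and does not approach any nearby constraint. The use of nearly active constraints goes back to Zoutendijk (1960).

**Theorem 1.** *For every $\theta>0$, $\Lambda_\theta$ is a gap function for $(\mathrm{MPVQEP})_\gamma$.*

*Proof.* Clearly $\Lambda_\theta\ge0$. If $x\in S(\gamma)$, no $y\in K(x,\gamma)$ satisfies (3), so $\Lambda_\theta(\gamma,x)=0$.

Let $x\in P(\gamma)\setminus S(\gamma)$, and take $y\in K(x,\gamma)$ with all $F_i(x,y)<0$. Put $y_t=x+t(y-x)\neq x$ for $0<t<1$. By convexity $F_i(x,y_t)\le tF_i(x,y)$, so $y_t$ satisfies (3) for small $t$. For small $t$, condition (4) involves only indices with $s_j(x)=0$, and it holds because $y_t\in K(x,\gamma)$. Hence $\Lambda_\theta(\gamma,x)>0$. □

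We first compare $\Lambda_\theta$ with the bound (2). Put
$$c_\theta=\max_{0\le t\le1}(\sigma t-\theta t^2)=\begin{cases}\sigma-\theta,&\theta\le\sigma/2,\\ \sigma^2/(4\theta),&\theta>\sigma/2.\end{cases}$$

**Theorem 2.** *Assume (1), and take $J_0=\emptyset$ and all $V_i=\mathbb R^n$. Let $x\in P(\gamma)$.*

(i) *For every $\theta>0$, $\Lambda_\sigma(\gamma,x)\le\sqrt{\Omega_\theta(\gamma,x)/c_\theta}$.*

(ii) *If $x_0$ is a common solution, $x\in K(x_0,\gamma)$ and $x_0\in K(x,\gamma)$, then $\|x-x_0\|\le\Lambda_\sigma(\gamma,x)$.*

(iii) *If $K(z,\gamma)=K(x,\gamma)$ for all $z\in K(x,\gamma)$, then $d(x,S(\gamma))\le\Lambda_\sigma(\gamma,x)$.*

*Proof.* (i) Let $y\in Y_\sigma(\gamma,x)$ and $t\in[0,1]$. Using $x+t(y-x)$ in the definition of $\Omega_\theta$, we get $\Omega_\theta(\gamma,x)\ge(\sigma t-\theta t^2)\|y-x\|^2$. Take the supremum over $t$ and $y$.

(ii) Suppose that $z\in K(x,\gamma)$, $z\ne x$ and $F_i(z,x)\ge0$ for all $i$. By (1), $F_i(x,z)\le-\sigma\|x-z\|^2$. By convexity, $x+t(z-x)\in Y_\sigma(\gamma,x)$ for $0<t<1$. Therefore
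$$\|x-z\|\le\Lambda_\sigma(\gamma,x),\tag{5}$$
which is also true if $z=x$. Now take $z=x_0$.

(iii) Let $Q=K(x,\gamma)$. For $\lambda\in\Delta$, (F1) gives $z_\lambda\in Q$ with $\sum_i\lambda_iF_i(z_\lambda,y)\ge0$ on $Q$. This point is unique by (1), and it belongs to $S(\gamma)$ because $K(z_\lambda,\gamma)=Q$. The map $\lambda\mapsto z_\lambda$ has a closed graph and values in a compact set, so it is continuous. The sets $D_i=\{\lambda:F_i(z_\lambda,x)\ge0\}$ thus satisfy the hypothesis of (F3). For a common point $\lambda$ of these sets, apply (5) to $z=z_\lambda$. □

Since $c_\theta\ge\sigma-\theta$, parts (i) and (ii) imply (2) on $P(\gamma)$.

**Example 1.** The example of Duy *et al.* (2022) has $A=[0,1]$, $\gamma\ge0$ and
$$F_1(x,y)=(y-x)((3+\gamma)x+y),\qquad F_2(x,y)=(y-x)((8+2\gamma)x+y).$$
Every $y\in A$ is admissible, $S(\gamma)=\{0\}$ and $\sigma=2+\gamma$. For $\theta=1$, the right side of (2) is $x\sqrt{(2+\gamma)/(1+\gamma)}$. On the other hand,
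$$F_1(x,y)+\sigma(y-x)^2=(y-x)(x+(3+\gamma)y),$$
and $F_2\le F_1$ for $y<x$. So $Y_\sigma(\gamma,x)=[0,x)$ and $\Lambda_\sigma(\gamma,x)=x$, which is the exact error.

We turn to the main result. It uses the following assumptions, with constants independent of $\gamma$.

**(A1)** For all $x,x'\in A$,
$$K(x,\gamma)=\{y\in\mathbb R^n:\langle a_j,y\rangle\le b_j(x,\gamma),\ j\in J_0\},\qquad|b_j(x,\gamma)-b_j(x',\gamma)|\le\beta\|x-x'\|.$$

**(A2)** There are maps $G_i=G_i(\gamma,\cdot):A\to\mathbb R^n$ and constants $\tau\ge0$, $L\ge\sigma>0$ such that, for all $x,y\in A$ and $h\in\mathbb R^n$,
$$0\le F_i(x,y)-\langle G_i(x),y-x\rangle\le\tau\|y-x\|_i^2,\tag{6}$$
$$\langle G_i(x)-G_i(y),x-y\rangle\ge\sigma\|x-y\|_i^2,\tag{7}$$
$$|\langle G_i(x)-G_i(y),h\rangle|\le L\|x-y\|_i\|h\|_i.\tag{8}$$

Given (6), condition (7) follows from (1). In case (a), (A2) holds with $\tau=0$ if
$$T_i(x)=E_i^{\top}g_i(E_ix)+c_i,$$
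where $g_i$ is Lipschitz and strongly monotone, $E_i$ is any matrix, and $V_i$ is the range of $E_i^\top$. In case (b), it holds for all convex quadratic or linear $\phi_i$.

For $J,J'\subset J_0$ and $I\subset\{1,\dots,m\}$, consider the cone
$$C(J,J',I)=\{h:\ \langle a_j,h\rangle\le0\ (j\in J),\ \ \langle a_j,h\rangle\ge0\ (j\in J'),\ \ \Pi_ih=0\ (i\in I)\}.$$
There are finitely many such cones. By (F4), some $\eta\ge1$, depending only on the $a_j$ and the $V_i$, satisfies
$$d(w,C(J,J',I))\le\eta\max\big\{0,\ \langle a_j,w\rangle\ (j\in J),\ -\langle a_j,w\rangle\ (j\in J'),\ \|w\|_i\ (i\in I)\big\}\tag{9}$$
for all $w,J,J',I$. We put
$$q=L/\sigma,\qquad\chi=\eta(\eta q)^\ell .$$

**Theorem 3.** *Assume (A1), (A2) and $\chi\beta<1$. Then $S(\gamma)\neq\emptyset$ for every $\gamma\in\Gamma$. Moreover, for all $\theta>0$ and $x\in P(\gamma)$,*
$$\frac{\Lambda_\theta(\gamma,x)}{\max\{1+\beta,\,L/\theta\}}\ \le\ d(x,S(\gamma))\ \le\ \frac{\chi}{1-\chi\beta}\Big(1+\frac{2\ell(\theta+\tau)}{L}\Big)\Lambda_\theta(\gamma,x).\tag{10}$$

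The proof uses the weighted operators $G_\lambda=\sum_i\lambda_iG_i$. Their monotonicity moduli can tend to zero near the boundary of $\Delta$, so we need an estimate that does not involve the size of the weights.

For $b=(b_j)_{j\in J_0}$ put
$$Q(b)=\{y:\langle a_j,y\rangle\le b_j,\ j\in J_0\},$$
$$\Sigma_\lambda(b)=\{z\in Q(b):\langle G_\lambda(z),y-z\rangle\ge0\ \ \forall y\in Q(b)\}.$$
We only use vectors $b=b(u,\gamma)$ with $u\in A$. Then $Q(b)\subset A$, and $\Sigma_\lambda(b)$ is compact and, by (F1), nonempty.

**Definition 4.** Let $\lambda\in\Delta$ and $\delta,\varepsilon\ge0$. A point $x\in A$ is *$(\lambda,\delta,\varepsilon)$-stationary for $b$* if there is $J\subset J_0$ such that
$$\langle a_j,x\rangle\le b_j+\delta\quad(j\in J_0),\qquad\langle a_j,x\rangle\ge b_j-\delta\quad(j\in J),\tag{11}$$
$$\sum_i\lambda_i\big(\langle G_i(x),h\rangle+\varepsilon\|h\|_i\big)\ge0\quad\text{whenever }\langle a_j,h\rangle\le0\text{ for all }j\in J.\tag{12}$$

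Taking for $J$ the set of active constraints, we see that
$$\text{every }z\in\Sigma_\lambda(b')\text{ is }(\lambda,\|b-b'\|_\infty,0)\text{-stationary for }b.\tag{13}$$

**Lemma 1.** *Assume (A1) and (A2). If $x$ is $(\lambda,\delta,\varepsilon)$-stationary for $b$, then*
$$d(x,\Sigma_\lambda(b))\le\chi(\delta+2\ell\varepsilon/L).$$

*Proof.* Let $z$ be a point of $\Sigma_\lambda(b)$ nearest to $x$. Put $w=z-x$ and $J'=\{j:\langle a_j,z\rangle=b_j\}$. By (11),
$$\langle a_j,w\rangle\le\delta\quad(j\in J),\qquad-\langle a_j,w\rangle\le\delta\quad(j\in J').$$
Define a nondecreasing sequence by $\delta_0=\delta$ and $\delta_{k+1}=\eta q\delta_k+2\varepsilon/\sigma$.

We build a set $I=\{i_1,\dots,i_k\}$ that forms a sequence as in Definition 2 and satisfies $\|w\|_i\le\delta_k$ for $i\in I$. We start with $k=0$ and $I=\emptyset$.

Given $I$, let $h$ be the projection of $w$ onto $C(J,J',I)$, and put $\omega=\|w-h\|$. By (9), $\omega\le\eta\delta_k$. The definition of $J'$ gives $z-th\in Q(b)$ for small $t>0$, so
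$$\langle G_\lambda(z),h\rangle\le0.\tag{14}$$
Together with (12), this yields
$$\sum_i\lambda_i\big(\langle G_i(z)-G_i(x),h\rangle-\varepsilon\|h\|_i\big)\le0.\tag{15}$$
By (8), every term of (15) with $\lambda_i\|h\|_i=0$ vanishes.

*Case 1: $\lambda_i\|h\|_i>0$ for some $i$.* By (15), one such index satisfies $\langle G_i(z)-G_i(x),h\rangle\le\varepsilon\|h\|_i$. Put $r=\|w\|_i$. Writing $w=(w-h)+h$ and using (7) and (8), we obtain
$$\sigma r^2\le\langle G_i(z)-G_i(x),w\rangle\le Lr\omega+\varepsilon(r+\omega).$$
If $r>\omega$, this gives $r\le q\omega+2\varepsilon/\sigma$. The same bound holds if $r\le\omega$, because $q\ge1$. Hence $r\le\delta_{k+1}$. The vector $h$ is orthogonal to $V_{i_1}+\dots+V_{i_k}$ but not to $V_i$. We may therefore set $i_{k+1}=i$ and repeat.

*Case 2: $\lambda_i\|h\|_i=0$ for all $i$.* By (8) and (12),
$$\langle G_\lambda(z),h\rangle=\langle G_\lambda(x),h\rangle\ge0,$$
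so equality holds in (14). For small $t>0$, (8) also gives $G_\lambda(z-th)=G_\lambda(z)$. It follows that $z-th\in\Sigma_\lambda(b)$. Since $h$ is the projection of $w$ onto a convex cone, $\langle w,h\rangle=\|h\|^2$, and thus
$$\|z-th-x\|^2=\|w\|^2-(2t-t^2)\|h\|^2 .$$
The choice of $z$ forces $h=0$. Consequently $\|w\|=\omega\le\eta\delta_k$.

Case 1 occurs at most $\ell$ times, so Case 2 is reached with $k\le\ell$. Finally,
$$\|w\|\le\eta\delta_\ell=\eta\Big((\eta q)^\ell\delta+\frac{2q\varepsilon}{L}\sum_{k=0}^{\ell-1}(\eta q)^k\Big)\le\chi\Big(\delta+\frac{2\ell\varepsilon}{L}\Big).\qquad\square$$

**Lemma 2.** *Under the hypotheses of Theorem 3, if $x\in A$ is $(\lambda,\delta,\varepsilon)$-stationary for $b(x,\gamma)$, then some $\bar x\in S(\gamma)$ satisfies*
$$\|x-\bar x\|\le\frac{\chi}{1-\chi\beta}\Big(\delta+\frac{2\ell\varepsilon}{L}\Big).$$

*Proof.* Put $z_0=x$. Lemma 1 gives $z_1\in\Sigma_\lambda(b(z_0,\gamma))$ with $\|z_1-z_0\|\le\chi(\delta+2\ell\varepsilon/L)$. Suppose $z_k\in\Sigma_\lambda(b(z_{k-1},\gamma))$. By (13), (A1) and Lemma 1, there is $z_{k+1}\in\Sigma_\lambda(b(z_k,\gamma))$ with
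$$\|z_{k+1}-z_k\|\le\chi\beta\|z_k-z_{k-1}\|.$$
Hence $z_k$ converges to some $\bar x\in A$ within the stated distance of $x$. In the same way,
$$d\big(z_k,\Sigma_\lambda(b(\bar x,\gamma))\big)\le\chi\beta\|z_{k-1}-\bar x\|\to0 .$$
Thus $\bar x\in\Sigma_\lambda(b(\bar x,\gamma))$. In particular $\bar x\in P(\gamma)$, and (6) gives $\sum_i\lambda_iF_i(\bar x,y)\ge0$ for $y\in K(\bar x,\gamma)$. So $\bar x\in S(\gamma)$. □

*Proof of Theorem 3.* Take any $u\in A$, $\lambda\in\Delta$ and $z\in\Sigma_\lambda(b(u,\gamma))$. By (13), Lemma 2 applies to $z$. Hence $S(\gamma)\ne\emptyset$.

*The right inequality.* Let $\rho>\Lambda_\theta(\gamma,x)$, $J=\{j:s_j(x)<\rho\}$ and $\varepsilon=(\theta+\tau)\rho$. We claim that no $h$ satisfies
$$\langle a_j,h\rangle\le0\quad(j\in J),\qquad\langle G_i(x),h\rangle+\varepsilon\|h\|_i<0\quad(1\le i\le m).\tag{16}$$
Otherwise $h\neq0$, and we may rescale it so that $\|h\|=\rho$. For $j\notin J$ we have $\langle a_j,h\rangle\le\rho\le s_j(x)$. So $y=x+h$ lies in $K(x,\gamma)$ and satisfies (4). By (6) and $\|h\|_i\le\rho$,
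$$F_i(x,y)+\theta\rho\|h\|_i\le\langle G_i(x),h\rangle+\varepsilon\|h\|_i<0 .$$
Hence $y\in Y_\theta(\gamma,x)$, contrary to the choice of $\rho$.

By the claim and (F2), condition (12) holds for some $\lambda\in\Delta$. So $x$ is $(\lambda,\rho,\varepsilon)$-stationary for $b(x,\gamma)$. Apply Lemma 2 and let $\rho\downarrow\Lambda_\theta(\gamma,x)$.

*The left inequality.* Let $z\in S(\gamma)$ and $y\in Y_\theta(\gamma,x)$. Put $h=y-x$ and $\rho=\|h\|$, and suppose that
$$\rho>\max\{1+\beta,L/\theta\}\,\|x-z\| .$$
If $s_j(z)=0$, then $s_j(x)\le(1+\beta)\|x-z\|<\rho$, and (4) gives $\langle a_j,h\rangle\le0$. Hence $z+th\in K(z,\gamma)$ for small $t>0$. By (8), (6) and (3),
$$\langle G_i(z),h\rangle\le\langle G_i(x),h\rangle+L\|x-z\|\,\|h\|_i\le F_i(x,y)+\theta\rho\|h\|_i<0 .$$
Then (6) gives $F_i(z,z+th)\le t\langle G_i(z),h\rangle+\tau t^2\rho^2<0$ for all $i$ and small $t>0$. This contradicts $z\in S(\gamma)$. Taking the supremum over $y$ and the infimum over $z$ finishes the proof. □

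**Remark 2.** The estimate can be computed by convex programming. By (6), replacing each $F_i(x,y)$ by $\langle G_i(x),y-x\rangle$ does not change $S(\gamma)$, and the new problem satisfies (A2) with $\tau=0$. For this problem, the argument after (16) shows that $Y_\theta(\gamma,x)$ has a point at distance $\rho>0$ from $x$ exactly when the second-order cone system
$$\langle a_j,h\rangle\le0\quad(s_j(x)<\rho),\qquad\langle G_i(x),h\rangle+\theta\rho\|h\|_i\le-1\quad(1\le i\le m)$$
is solvable. Solvability persists when $\rho$ decreases. So $\Lambda_\theta$ of the linearized problem is found by bisection, with no search over weights.

**Remark 3.** Duy *et al.* (2022) ask about Hölder continuity of $S$. In addition to the hypotheses of Theorem 3, suppose that
$$|b_j(x,\gamma)-b_j(x,\gamma')|\le M\|\gamma-\gamma'\|,\qquad|\langle G_i(\gamma,x)-G_i(\gamma',x),h\rangle|\le ML\|\gamma-\gamma'\|\,\|h\|_i .$$
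Let $x\in S(\gamma')$ and $\delta=M\|\gamma-\gamma'\|$. By Remark 2 and (F2), $x$ solves a weighted linearized problem at $\gamma'$, with some weight $\lambda$. It is therefore $(\lambda,\delta,L\delta)$-stationary for the data at $\gamma$. By Lemma 2, $S$ is Lipschitz in the Hausdorff distance, with constant $M\chi(1+2\ell)/(1-\chi\beta)$.

**Example 2.** In case (a), let $K\equiv A=[-1,1]^2$, $T_1(x)=(x_1,0)$ and $T_2(x)=(x_1-1,x_2)$. Theorem 3 applies with $V_1=\mathbb R\times\{0\}$, $V_2=\mathbb R^2$, $\sigma=L=1$ and $\tau=\beta=0$. The weighted operators are $(x_1-\lambda_2,\lambda_2x_2)$, so
$$S=(\{0\}\times[-1,1])\cup([0,1]\times\{0\}).$$
Let $x=(t,t)$ with $0<t<1/2$. Then $d(x,S)=t$. Since $(1-t)T_1(x)+tT_2(x)=(0,t^2)$, we have $\Omega_\theta(x)\le t^4/(4\theta)$. Hence $d(\cdot,S)\le C\sqrt{\Omega_\theta}$ fails for every $C$ and every $\theta>0$.

For $0<\rho<t$ and small $\varepsilon>0$, the point $x-\rho(\varepsilon,\sqrt{1-\varepsilon^2})$ lies in $Y_1(x)$. Together with (10), this gives $\Lambda_1(x)=t$; see Table 1.

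**Table 1. The two gap functions at $x=(t,t)$**

| $t$ | $d(x,S)$ | $\Lambda_1(x)$ | Upper bound for $\sqrt{\Omega_1(x)}$ |
|---|---|---|---|
| $10^{-1}$ | $10^{-1}$ | $10^{-1}$ | $5\cdot10^{-3}$ |
| $10^{-2}$ | $10^{-2}$ | $10^{-2}$ | $5\cdot10^{-5}$ |
| $10^{-3}$ | $10^{-3}$ | $10^{-3}$ | $5\cdot10^{-7}$ |

Next, we ask whether another gap function could do better than $\Lambda_\theta$.

**Definition 5.** Consider a class of problems. A nonnegative function $p$ of a problem and a feasible point $x$ is *pointwise* if it depends only on the class, the point $x$, the constraints defining $K(x,\gamma)$ and the functions $F_i(\gamma,x,\cdot)$. It has *distortion at most $N$* if there is $c>0$ such that $c\,p\le d(x,S(\gamma))\le Nc\,p$ throughout the class.

The functions $\Omega_\theta$ and $\Lambda_\theta$ are pointwise. So are projection residuals and D-gap functions, their minima over weights, and their powers. If $p$ has distortion at most $N$, and two problems with solution sets $S'$ and $S''$ have the same data at $x$, then
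$$d(x,S'')\le N\,d(x,S').\tag{17}$$

**Theorem 4.** *For each $\ell\ge1$ there are coordinate subspaces $V_1,\dots,V_\ell\subset\mathbb R^{2\ell}$ of chain length $\ell$ with the following property. Let the $a_j$ be the signed coordinate vectors, let $q>1$, and put $\nu=\sqrt{q^2-1}$. Consider the class of problems satisfying (A1) and (A2) with $\sigma=1$, $L=q$ and $\tau=0$.*

(i) *If $\beta=0$, no pointwise function has distortion less than $\nu^\ell$.*

(ii) *If $\beta=\nu^{-\ell}$, no pointwise function has finite distortion.*

*Proof.* Write $x=(u,v)\in\mathbb R^{\ell+1}\times\mathbb R^{\ell-1}$. Let $e_0,\dots,e_\ell$ and $f_1,\dots,f_{\ell-1}$ be the coordinate vectors of the two factors, and put $f_0=e_0$ and $f_\ell=0$. Take
$$A=[-1,1]^{2\ell},\qquad V_i=\operatorname{span}\{e_{i-1},e_i\},\qquad Q_r=\{x\in A:u_0\le r\}.$$
For $c\in\{0,\nu\}$ and $t>0$, let $F_i(x,y)=\langle G_i^c(x),y-x\rangle$ with
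$$G^c_i(x)=(u_{i-1}+cu_i)e_{i-1}+(u_i-cu_{i-1})e_i+tf_i-f_{i-1}.$$
These data satisfy (A2) with the stated constants, and $G_i^c(0)$ does not depend on $c$.

Consider the linear system
$$\xi_0=1,\qquad\xi_i-c\xi_{i-1}+t(\xi_i+c\xi_{i+1})=0\quad(1\le i<\ell),\qquad\xi_\ell=c\xi_{\ell-1}.$$
For $c=0$ its solution is $\xi^0=(1,0,\dots,0)$. For $c=\nu$ and $t=0$ its unique solution is $(1,\nu,\dots,\nu^\ell)$. Fix $t>0$ so small that, for $c=\nu$, there is a solution $\xi^\nu$ with $\|\xi^\nu\|>\nu^\ell$. Then fix $s>0$ such that $s\|\xi^c\|<1$ and $s(1+c\xi^c_1)<1$ for both values of $c$.

Let $0<r\le s$, and let $(u,v)$ solve the problem on the fixed set $Q_r$, with all $|v_i|<1$. By (F2), it solves the variational inequality for some $G^c_\lambda$. The $v$-components give $\lambda_{i+1}=t\lambda_i$. So $\lambda$ is uniquely determined and positive. For this $\lambda$, the operator $G_\lambda^c$ has no $v$-component and is strongly monotone in $u$. Hence $u$ is unique.

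At $(r\xi^c,v)$ the operator equals $\lambda_1(r(1+c\xi_1^c)-1)e_0$, which is a negative multiple of $e_0$. So the solutions with all $|v_i|<1$ are exactly the points $(r\xi^c,v)$. All other solutions have norm at least $1$. The distance from $0$ to the solution set is therefore $r\|\xi^c\|$.

(i) Take $K\equiv Q_s$ and compare $c=0$ with $c=\nu$ at $x=0$. By (17), $N\ge\|\xi^\nu\|>\nu^\ell$.

(ii) Take $c=\nu$ and $0<\varepsilon<s$. Let $K(x)=Q_{\psi(x)}$, where
$$\psi(x)=\min\{s,\ \varepsilon+\|u\|/\|\xi^\nu\|\}.$$
The function $\psi$ is $\nu^{-\ell}$-Lipschitz. The solutions with all $|v_i|<1$ are the points $(r\xi^\nu,v)$ with $r=\min\{s,\varepsilon+r\}$, that is, with $r=s$. So $d(0,S)=s\|\xi^\nu\|$. The problem with $K\equiv Q_\varepsilon$ has the same data at $0$, and its error there is $\varepsilon\|\xi^\nu\|$. By (17), $N\ge s/\varepsilon$ for every small $\varepsilon$. □

For this class, (9) holds with $\eta=\sqrt{2\ell}$, because projections onto the cones act coordinatewise. Thus $\chi=(2\ell)^{(\ell+1)/2}q^\ell$. By Theorem 3, $\Lambda_L$ has distortion at most $3(1+2\ell)\chi$ whenever $\beta\le1/(2\chi)$. For fixed $\ell$ and $q\to\infty$, both the order $q^\ell$ of the distortion and the order $q^{-\ell}$ of the allowed motion are therefore optimal.

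**Theorem 5.** *Let $Q\subset\mathbb R^n$ be a compact convex set with nonempty interior that is not a polytope. Then there are a subspace $V_1$ and a number $q>1$ such that no pointwise function has finite distortion on the class of problems with $m=1$ and $K\equiv A=Q$ that satisfy (A2) with $\sigma=1$, $L=q$ and $\tau=0$.*

*Proof.* The set $Q$ has infinitely many extreme points. Choose extreme points $z_k\to z$ such that $t_k=\|z_k-z\|>0$ and $(z_k-z)/t_k\to e$. Let $V_1=e^\perp$, $\Pi=\Pi_1$ and
$$\Phi(y)=\{w\in Q:\Pi w=\Pi y\}.$$
Let $Q$ contain the closed ball with centre $c$ and radius $r$. Put $R=\operatorname{diam}Q$ and $q=2R/r$. Suppose that some pointwise function has distortion at most $N$.

Take $y,y'\in Q$ and put
$$\varepsilon=\|\Pi(y'-y)\|\le R,\qquad x=y'+(\varepsilon/R)(c-y'),\qquad g=\Pi(x-y).$$
Then $\|x-y'\|\le\varepsilon$ and $\|g\|\le2\varepsilon$. By convexity, $Q$ contains the closed ball with centre $x$ and radius $2\varepsilon/q$.

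The operators $G^a(w)=g+a\Pi(w-x)$, $a\in\{1,q\}$, define two problems of the class with the same data at $x$. The operator $G^q$ vanishes at $x-g/q\in Q$, so the error for that problem is at most $2\varepsilon/q$. The solution set for $G^1(w)=\Pi(w-y)$ is $\Phi(y)$. By (17),
$$d(y',\Phi(y))\le(1+2N/q)\,\|\Pi(y'-y)\|\qquad(y,y'\in Q).\tag{18}$$

We have $\|\Pi(z_k-z)\|=o(t_k)$ and $\langle z_k-z,e\rangle=t_k+o(t_k)$. Taking $y=z$ and $y'=z_k$ in (18) with $k$ large, we find that $z+\zeta e\in Q$ for some $\zeta>0$. Now take $y=z_k$, first with $y'=z$ and then with $y'=z+\zeta e$. The segment $\Phi(z_k)$, which is parallel to $e$, thus contains points $w_k'$ and $w_k''$ with
$$\langle w_k'-z,e\rangle=o(t_k),\qquad\langle w_k''-z,e\rangle=\zeta+o(t_k).$$
For large $k$, the point $z_k$ lies strictly between them. This is impossible for an extreme point. □

**Remark 4.** We compare these results with earlier work.

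(i) Theorem 2 covers the setting of Duy *et al.* (2022) at feasible points. Theorem 3 adds smoothness, polyhedrality and slow motion. In exchange, it removes the common solution and the symmetry condition, weakens (1), and estimates the error from both sides. The bound for $\Omega_\theta$ implied by Theorem 2(i) and (iii) is of a type already known for strongly convex multiobjective problems (Tanabe *et al.* (2020)).

(ii) For $m=1$ and fixed $K$, the structure (A2) is that of Luo and Tseng (1992) and Tseng (1995). Their bounds use the projection residual and are local. The constants in (10) hold on the whole feasible set and do not depend on its diameter or on constant terms in the $G_i$.

(iii) The closest statement for degenerate vector problems is Proposition 4.1(ii) of Tanabe *et al.* (2023). The operators of Example 2 are the gradients of $\phi_1=x_1^2/2$ and $\phi_2=((x_1-1)^2+x_2^2)/2$. For these functions, that proposition asserts that $\Omega_{1/2}$ dominates a positive multiple of $\max_y\min_i(\phi_i(x)-\phi_i(y))$. At $x=(t,t)$, the choice $y=(t-t^2/4,0)$ shows that this maximum is at least $t^3/8$, whereas $\Omega_{1/2}(x)\le t^4/2$. So the assertion fails for two criteria, and we do not use it.

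(iv) Lemma 1 is a nonlinear, constrained relative of the weight-independent bounds for weighted least squares of Stewart (1989), Todd (1990) and Forsgren and Sporre (2001). The sign argument applied to (15) is modelled on Stewart's. Definition 4 is a structured backward error in the spirit of Oettli and Prager (1964). The iteration in Lemma 2 is that of Nadler (1969). For one strongly monotone operator, a condition of order $1/q$ on the motion appears in Nesterov and Scrimali (2011). The last step of Theorem 5 is a form of the characterization of polyhedra by Walkup and Wets (1969).

## 3. Conclusions

The gap function $\Lambda_\theta$ refines the error bound of Duy *et al.* (2022) on the feasible set. Under (A1), (A2) and $\chi\beta<1$, it is equivalent to the distance to the solution set, even where the regularized gap function gives no square-root bound. Pointwise functions cannot improve the worst-case orders $q^\ell$ and $q^{-\ell}$. Nor can they extend the result, for arbitrary subspaces, to convex bodies other than polytopes.

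We have not shown that the dependence on $\eta$ is optimal. For a particular family of subspaces, the best power of $q$ may also be smaller than $\ell$. Both questions are left open.
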